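# Padded Cross-Validation for Comparing Small Area Estimators, with an Exact Minimax Remainder

Claude

*Autonomous unpublished manuscript*

**Abstract.** Household surveys are often too sparse for direct subnational estimation, and the choice among the models used instead must be made from the survey itself. Dong and Li (2026) proposed a design-based cross-validation score for this choice. It targets the error at a reduced sample size and leaves a remainder, regarded as unidentifiable, that can be as large as the errors being compared. We replace held-out clusters by copies of retained ones and combine the refits with signed weights. The resulting score targets the full-sample mean squared error. Suppose that $n$ clusters per stratum are drawn with replacement and that the data used from a cluster take $d$ possible values. For arbitrary estimators and in finite samples, the remainder is then at most the leading term of the Dong–Li bound multiplied by
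$$\rho_{n,d}=\Big(\prod_{j=1}^{n-2}\frac{d+j}{d+2j}\Big)^{1/2}.$$
This factor is exponentially small when $d=O(n)$. It is exactly minimax among bilinear resampling corrections for every $n$ and $d$, and its exponent is optimal among all scores when $d=o(n)$. For smooth estimators, a remainder of any polynomial order is attainable regardless of $d$. We also give a ranking threshold with finite-sample error control and an extension to two-stage sampling without replacement.

## 1 Introduction

Small area estimation (SAE) supplies estimates for domains in which a survey has few respondents (Rao and Molina, 2015). It is central to subnational health monitoring in countries where the main data source is a stratified cluster survey, such as a Demographic and Health Survey (DHS). An analyst may smooth direct estimates with an area-level model (Fay and Herriot, 1979) or model the cluster counts directly. These models have different likelihoods, so they are most naturally compared through their design mean squared error (MSE).

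Dong and Li (2026) developed a cross-validation (CV) framework for such comparisons. They express the expected difference of two adjusted CV scores as a difference of training-sample MSEs plus a remainder, and they bound that remainder. Two difficulties are left. The bound has the order of the variance of the direct estimator, which is also the scale on which reasonable models differ. In addition, the gap between training-sample and full-sample MSE is not controlled.

In this paper we address both. We keep the training sample at its original size by duplicating clusters, an operation we call *padding*. A signed combination over the number of duplicates then cancels most of the distortion that duplication causes. The main result multiplies the earlier bound by the explicit factor $\rho_{n,d}$, removes its linearization conditions, and applies to the full-sample MSE. Lower bounds show how much of the remainder is really unidentifiable.

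Section 2 describes the design and the estimators. Section 3 discusses earlier work. Section 4 presents the score and its properties, Section 5 evaluates the bounds numerically, and Section 6 discusses what remains open. Proofs are in the Appendix.

## 2 Motivating Setting: Stratified Cluster Surveys

### 2.1 Survey Design

The 2024 Zambia DHS, analysed by Dong and Li, has 20 strata, 545 clusters selected with probability proportional to size, and a take of 25 households per cluster. Until Section 4.6, we use the with-replacement description of the first stage that is customary in variance estimation for such surveys.

There are $H$ independently sampled strata. In stratum $h$, we make $n_h\ge2$ independent draws, and each selects cluster $c$ with known probability $\psi_c>0$. Each draw is subsampled independently, under any later-stage design.

The *record* $X_{hj}$ of the $j$-th draw is a summary containing everything from that draw that the estimators use. The records of stratum $h$ are independent, with a common unknown distribution $P_h$ on a known set $\mathcal X_h$ of size $d_h\ge2$. We write $S$ for the collection of all records.

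### 2.2 Direct Estimation

Area $i=1,\dots,M$ has known size $N_i$ and prevalence $\theta_i$. Areas may cut across strata. If a draw selects cluster $c$, let $z_{ih}(X_{hj})$ be an unbiased estimate of the response total in the part of $c$ lying in area $i$, divided by $N_i\psi_c$. The direct estimator of Hansen and Hurwitz (1943) is unbiased for $\theta_i$ and satisfies
$$\hat\theta_i^w=\sum_h\frac1{n_h}\sum_{j=1}^{n_h}z_{ih}(X_{hj}),\qquad \operatorname{var}(\hat\theta_i^w)=\sum_h\frac{\sigma_{ih}^2}{n_h},$$
where $\sigma_{ih}^2=\operatorname{var}\{z_{ih}(X_{h1})\}$. Let $\hat V_i$ be the usual unbiased estimator of this variance.

### 2.3 Area- and Unit-Level Estimators

A candidate estimator $\hat\theta_i^{\mathcal M}$ is any real function on $\prod_h\mathcal X_h^{n_h}$ that ignores the order of the draws within each stratum. It may pool all areas, use Hájek ratios, estimate hyperparameters, select variables, or be discontinuous.

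For example, take a self-weighting design with $m$ binary responses per cluster and with areas equal to strata. Both the Fay–Herriot model and the beta-binomial model then use a cluster only through its count, so $d_h=m+1$. Area-level covariates, spatial structure and priors do not increase $d_h$. Cluster-level covariates and unequal weights do.

## 3 Current Approaches to Estimating Design MSE

Existing methods fall into three groups. The first relies on a sampling distribution for the direct estimates. Gaussianity yields conditional MSE estimators (Rivest and Belmonte, 2000) and data thinning (Kawano, Parker and Li, 2026). For $Y\sim\mathrm{Bin}(n,\theta)$, Chen and Lei (2025, Theorem 2.1) estimate $\theta\,\mathbb Ef(Y)$ with bias at most $2^{-n}|\sum_j(-1)^j\binom njf(j)|$. This vanishes for polynomials of degree below $n$, although it need not be small for a general bounded $f$. Their identity does not cover cluster samples.

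The second group splits the sample. Sanguiao Sande and Zhang (2021) and Zhang, Sanguiao-Sande and Lee (2025) obtain design-unbiased inference for predictors built from subsamples. The score of Dong and Li (2026) also belongs to this group. Its closest successor is that of Kawano, Li and Parker (2026), who add a covariance correction in the manner of Efron (2004). Their score is approximately unbiased for the training-sample MSE. It assumes that fold fits centre on the full-sample fit, and it uses a covariance formula derived for each type of estimator.

The third group duplicates observations. Replacing a deleted case by a second copy of another appears in Efron (1983), and duplication is the basis of sample amplification (Axelrod et al., 2020). Feldman et al. (2026, Lemma 3.4) show that duplicating one of $n$ observations on $d$ points and shuffling gives a sample within $\chi^2$-divergence $2d/n^2$ of $n+1$ independent observations. Our first-order score, whose factor has order $\sqrt d/n$, is the analogue of that result.

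Our contribution is to go from this polynomial factor to the exact minimax one. Signed combinations are familiar from the generalized jackknife (Schucany, Gray and Owen, 1971), where the sample size varies. Here the sample size is fixed and the number of duplicates varies. After a square-root change of variables, duplicating a cluster multiplies a generating polynomial by $|u|^2$. The best combination is therefore a projection onto harmonic polynomials.

## 4 Cross-Validating at the Full Sample Size

### 4.1 Setup and Notation

For weights $q_i\ge0$ summing to one, the target is
$$\mathrm{MSE}^{\mathcal M}=\sum_iq_i\,\mathrm{MSE}_i^{\mathcal M},\qquad \mathrm{MSE}_i^{\mathcal M}=\mathbb E\{\hat\theta_i^{\mathcal M}(S)-\theta_i\}^2,$$
with the population held fixed. For two models, write $g_i=\hat\theta_i^{\mathcal M_1}-\hat\theta_i^{\mathcal M_2}$.

Under linearization conditions, Theorems 2 and 3 of Dong and Li (2026) bound the bias of their score difference, relative to the training-sample target, by
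$$\mathcal B_i=2\sqrt{2\operatorname{var}(\hat\theta_i^w)\{\operatorname{var}(\hat\theta_i^{\mathcal M_1})+\operatorname{var}(\hat\theta_i^{\mathcal M_2})\}}\tag{1}$$
plus a smaller-order term. Their score can have a bias of this order. When the direct estimator is compared with a constant, their remainder is $-2\operatorname{var}(\hat\theta_i^w)$. A bound of smaller order therefore requires a different score.

### 4.2 A Padded CV Score

Fix a stratum $h$ and an integer $1\le t<n_h/2$. Split its draws uniformly at random into sets $A$, $B$ and $C$ of sizes $n_h-2t$, $t$ and $t$. The padded sample $S^{(h,t)}$ contains $A$ once and $C$ twice, omits $B$, and leaves the other strata unchanged. Define
$$\hat c_{iht}^{\mathcal M}=\mathbb E\big[\hat\theta_i^{\mathcal M}(S^{(h,t)})\,(\bar z_{ih,A}-\bar z_{ih,B})\mid S\big],\tag{2}$$
where bars denote averages over the indicated sets. Given weights $\omega_{ht}$, the padded score is
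$$\widehat{\mathrm{score}}_i^{\mathcal M}=(\hat\theta_i^{\mathcal M}-\hat\theta_i^w)^2-\hat V_i+2\sum_h\sum_t\omega_{ht}\,\hat c_{iht}^{\mathcal M}.\tag{3}$$

We use two families of weights. For a stratum with $n$ draws and $d$ possible records, the *minimax weights* and their factor are
$$\omega_t=(-1)^{t-1}\prod_{l=1}^t\frac{(n+1-2l)(n-2l)}{2l(d+2n-2-2l)},\qquad \rho_{n,d}^2=\prod_{j=1}^{n-2}\frac{d+j}{d+2j}.\tag{4}$$
For $1\le r<n/2$, the *order-$r$ weights* and their factor are
$$\omega_t=(-1)^{t-1}\binom rt,\qquad \rho_{n,d,r}^2=\prod_{l=1}^r\frac{2l(d-1+2l)}{(n+1-2l)(n-2l)}.\tag{5}$$
The order-$r$ weights do not depend on $d$. We write $\rho_h$ for the factor of the weights used in stratum $h$.

### 4.3 The Remainder

Define $e_i$ by
$$\mathbb E\big(\widehat{\mathrm{score}}_i^{\mathcal M_1}-\widehat{\mathrm{score}}_i^{\mathcal M_2}\big)=\mathrm{MSE}_i^{\mathcal M_1}-\mathrm{MSE}_i^{\mathcal M_2}+e_i.$$

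**Theorem 1 (Remainder of the padded score).** *Use (4) or (5) in each stratum. There is a random variable $\Lambda_i$, not depending on the models, such that for every pair of candidate estimators*
$$e_i=-2\operatorname{cov}(\Lambda_i,g_i),\qquad \operatorname{var}(\Lambda_i)\le\sum_h\rho_h^2\,\frac{\sigma_{ih}^2}{n_h}.$$
*Consequently, with $\rho=\max_h\rho_h$,*
$$|e_i|\le2\rho\sqrt{\operatorname{var}(\hat\theta_i^w)\operatorname{var}(g_i)}\le\rho\,\mathcal B_i.\tag{6}$$
*The minimax factor satisfies*
$$e^{-n^2/(2d)}\le\rho_{n,d}^2\le\min\Big\{\exp\Big(-\frac{(n-1)(n-2)}{2(d+2n)}\Big),\ 2^{2-n}\Big(1+\frac{2n}d\Big)^{d/2}\Big\}.\tag{7}$$

Thus $\rho_{n,d}<1$ for every $d$ once $n\ge3$. As $n\to\infty$, the factor tends to zero if and only if $d=o(n^2)$. It is exponentially small when $d=O(n)$, and it equals $2^{-n/2+o(n)}$ when $d=o(n)$. For fixed $d$ and $r$, the order-$r$ factor is $O(n^{-r})$. None of these statements requires smoothness or stability of the estimators.

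*Remark 1.* The proof also applies to a single model. The score (3) estimates $\mathrm{MSE}_i^{\mathcal M}$ itself, with bias at most $2\rho\{\operatorname{var}(\hat\theta_i^w)\operatorname{var}(\hat\theta_i^{\mathcal M})\}^{1/2}$.

When records include weights or coordinates, $d_h$ can be very large. The order-$r$ score then benefits from smoothness instead. A *mixed difference of order $k$* in stratum $h$ is formed by choosing $k$ of its draws and two possible records for each, and taking the alternating sum of $g_i$ over the $2^k$ resulting samples. Let $\delta_{ih,k}$ be the largest absolute value of such a difference.

**Theorem 2 (Bounds free of $d$).** *Use the order-$r$ weights in every stratum.*

*(a) For all candidate estimators, $|e_i|\le\sum_h\sigma_{ih}\,\delta_{ih,2r+1}$.*

*(b) If $|g_i-\sum_{h,j}\ell_h(X_{hj})|\le\eta$ on all samples, for some functions $\ell_h$, then $|e_i|\le2^{r+1}\eta\sum_h\sigma_{ih}/\sqrt{n_h-2r}$.*

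To interpret this, let $H$ be fixed, $n_h\asymp n$, and $\sigma_{ih}$ bounded. A uniform version of the linearization assumed by Dong and Li gives $\eta=O(n^{-1})$, and part (b) improves their $O(n^{-1})$ to $O(n^{-3/2})$.

Now suppose that $g_i$ is a function of finitely many stratum means of bounded variables, with bounded derivatives of order $2r+1$ on the convex hull of their range. Each change of a record moves these means by $O(n^{-1})$, so part (a) gives $e_i=O(n^{-2r-1})$. One duplicate already gives $O(n^{-3})$.

### 4.4 How Much of the Remainder Is Unidentifiable?

Consider one area and one stratum, and drop their subscripts. Any score difference computed from the records can be written as
$$(\hat\theta^{\mathcal M_1}-\bar z)^2-(\hat\theta^{\mathcal M_2}-\bar z)^2+2\hat c$$
for some statistic $\hat c$, where $\bar z=\hat\theta^w$. Its remainder is $-2\{\operatorname{cov}(g,\bar z)-\mathbb E\hat c\}$. Auxiliary randomization can be averaged out without changing this remainder.

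We say that $\hat c$ *has factor $\rho$ for $(g,z)$* if
$$|\operatorname{cov}_P(g,\bar z)-\mathbb E_P\hat c|\le\rho\sqrt{\operatorname{var}_P(g)\operatorname{var}_P(\bar z)}\quad\text{for every distribution }P\text{ on }\mathcal X.\tag{8}$$
A *bilinear correction* is a rule that, for each sample, is linear in the function $g$ and linear in the function $z$. The padded correction and the bootstrap covariance are examples. So is every linear combination of products of refitted estimates and weighted direct estimates whose coefficients depend only on the records.

**Theorem 3 (Lower bounds).** *Let $n,d\ge2$.*

*(a) If a bilinear correction has factor $\rho$ for all $(g,z)$, then $\rho\ge\rho_{n,d}$.*

*(b) For every nonconstant $z$, there is a $g$ with $|g|\le1$ such that any statistic with factor $\rho$ for $(g,z)$ has $\rho\ge2^{-n/2}$.*

*(c) There are a binary $z$ and a $g$ with $|g|\le1$ such that any statistic with factor $\rho$ for $(g,z)$ has $\rho^2\ge1-2nd^{-1/4}$.*

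Part (a) and Theorem 1 show that the weights (4) are exactly minimax among bilinear corrections. Parts (b) and (c) allow any statistic, including one designed for the particular pair of models. By (b), the exponent in Theorem 1 cannot be improved when $d=o(n)$. By (c), the Cauchy–Schwarz bound behind (1) becomes optimal when $d/n^4\to\infty$. Some restriction on the records or on the estimators, as in Theorems 1 and 2, is therefore necessary.

### 4.5 A Threshold for Ranking Models

A bias bound alone does not control the probability of a wrong ranking. For that purpose we also need to limit the influence of one stratum on the whole map.

Suppose that the estimators lie in $[0,1]$ and that $0\le z_{ih}\le b_{ih}$. Choose $b,W\ge1$ such that $\sum_hb_{ih}\le b$ for all $i$ and $\sum_t|\omega_{ht}|\le W$ for all $h$. Let $\gamma_{ih}$ bound the sum of the absolute changes in $\hat\theta_i^{\mathcal M_1}$ and $\hat\theta_i^{\mathcal M_2}$ when all records of stratum $h$ are replaced, starting from any sample. For $0<\varepsilon<1$, set
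$$\Gamma_h=\sum_iq_i(b\gamma_{ih}+b_{ih}),\qquad \tau=\sum_iq_i\Big(\sum_h\frac{\rho_h^2b_{ih}^2}{n_h}\Big)^{1/2}+W\Big(18\log\frac1\varepsilon\sum_h\Gamma_h^2\Big)^{1/2}.$$

**Algorithm 1 (Padded cross-validation).**

1. Fit both models to the full sample.
2. For each stratum and each $t$ with $\omega_{ht}\ne0$, refit them to the padded samples and compute (2).
3. Compute $D=\sum_iq_i(\widehat{\mathrm{score}}_i^{\mathcal M_1}-\widehat{\mathrm{score}}_i^{\mathcal M_2})$.
4. Select $\mathcal M_1$ if $D<-\tau$ and $\mathcal M_2$ if $D>\tau$. Otherwise make no selection.

**Theorem 4 (Error control).** *Algorithm 1 selects a model with strictly larger full-sample MSE with probability at most $\varepsilon$. If the two MSEs differ by more than $2\tau$, it selects the better model with probability at least $1-\varepsilon$.*

For example, let areas equal strata and $q_i=1/M$, and let $b$, $W$ and $\max_h\sum_i\gamma_{ih}$ be bounded. The second term of $\tau$ is then $O(M^{-1/2})$. As the number of areas grows, the threshold approaches its bias term even though the area sample sizes stay fixed. The consistency theorem of Dong and Li instead requires the variance of each direct estimator to vanish.

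*Remark 2.* Choose $j\in A$ and $k\in B$ uniformly, and let $S'$ be the padded sample with their roles exchanged. By symmetry, (2) is the conditional mean of
$$\tfrac12\{z_{ih}(X_{hj})-z_{ih}(X_{hk})\}\{\hat\theta_i^{\mathcal M}(S^{(h,t)})-\hat\theta_i^{\mathcal M}(S')\}.$$
One Monte Carlo replicate therefore needs two fits and serves all areas. Theorems 1 and 2 hold for any number of replicates. Theorem 4 concerns the exact average.

### 4.6 Sampling Without Replacement

An exponentially small remainder does not depend on the possibility of drawing a cluster twice. Suppose that the first stage is rejective (Hájek, 1964): the draws in stratum $h$ are conditioned on being distinct, an event of probability $\kappa_h>0$. This allows unequal probabilities and includes simple random sampling. Let $\pi_c$ be the inclusion probability of cluster $c$.

Suppose also that responses are binary and that each cluster lies in one area. Independently in each selected cluster, $m_c$ of its known $N_c$ units are chosen by simple random sampling without replacement. The record is a known function of $c$ and the number of positive responses, with values in $\mathcal X_h$. If $\bar y_c$ is the sample mean, then $z_{ih}=N_c\bar y_c/(N_i\psi_c)$ for clusters in area $i$, and $z_{ih}=0$ otherwise. Put $\kappa_c'=\prod_{j=0}^{m_c-1}(1-j/N_c)$.

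**Theorem 5 (Two-stage sampling without replacement).** *Under this design, let the estimators lie in $[0,1]$ and let $0\le z_{ih}\le b_{ih}$. There is a statistic, computable from the labelled sample and the frame, whose bias for $\mathrm{MSE}_i^{\mathcal M_1}-\mathrm{MSE}_i^{\mathcal M_2}$ is at most*
$$\sum_h\frac{b_{ih}\,\rho_{n_h,d_h}}{\kappa_h\sqrt{n_h}}+\max_c\frac{\pi_c}{2^{m_c}\kappa_c'}$$
*in absolute value.*

With equal probabilities and sampling fraction $f$, concavity of the logarithm gives $\kappa_h\ge(1-f)^{n_h/2}$, and similarly for $\kappa_c'$. Each first-stage term is thus exponentially small in $n_h$ when $d_h=o(n_h)$ and $f<1/2$ is fixed. The last term is exponentially small in the cluster take when the second-stage fractions are bounded by a constant below $3/4$.

## 5 Numerical Illustration

Table 1 evaluates (4) and (5) for three self-weighting designs with one binary response per household. The first has the dimensions of the province-level simulation of Dong and Li. The second has approximately the average stratum size, and the take, of the Zambia DHS. The third is unclustered.

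**Table 1.** Factor multiplying the bound (1). The entries are evaluations of the formulas, not simulation results.

| Clusters $n$ | Take | $d$ | $r=1$ | $r=2$ | $r=3$ | Minimax |
|---|---|---|---|---|---|---|
| 50 | 30 | 31 | 0.165 | 0.041 | 0.014 | $3.6\times10^{-4}$ |
| 27 | 25 | 26 | 0.288 | 0.132 | 0.084 | 0.037 |
| 30 | 1 | 2 | 0.086 | 0.015 | 0.004 | $2.4\times10^{-4}$ |

Much of the gain is available at low order, where $W=2^r-1$ is small. In an actual DHS, weights and numbers of eligible respondents vary between clusters. There $d$ is much larger than in the table, and Theorem 2 is the more relevant guarantee.

## 6 Discussion

Padding allows design-based cross-validation to assess the estimator fitted to the whole survey. The bias left after the best bilinear correction is determined by the number of sampled clusters and the number of records that the estimators can distinguish.

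Several questions remain. The exact minimax statement concerns bilinear corrections under with-replacement sampling. For unrestricted scores, the best factor tends to zero when $d=o(n^2)$ and to one when $d/n^4\to\infty$, and we have not located the transition. The weights (4) minimize bias and can be large, so a low-order score may have smaller total error. The threshold in Theorem 4 uses worst-case influence bounds and will often be conservative. Finally, the statistic in Theorem 5 involves high-order inclusion probabilities, and we do not give an efficient way to compute it.

## Appendix A: Proofs

### A.1 Two Lemmas for a Single Stratum

Drop the subscripts $i$ and $h$, and label the records $1,\dots,d$, with probabilities $p_a$. A symmetric statistic $g$ is a function of the count vector $\alpha$, which has probability $n!\,p^\alpha/\alpha!$ in multi-index notation.

Let $\mu=\sum_ap_az(a)$. Choose any real vector $x$ with $x_a^2=p_a$, and put $v_a=x_a\{z(a)-\mu\}$. Then
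$$|x|=1,\qquad v\cdot x=0,\qquad |v|=\sigma.$$
With $\beta_0=1$ and $\beta_t=-\omega_t$ for $t\ge1$, define a homogeneous polynomial of degree $n$ in $u\in\mathbb R^d$ by
$$Q(u)=(v\cdot u)\sum_{0\le t<n/2}\beta_t|u|^{2t}(x\cdot u)^{n-1-2t}=\sum_\alpha Q_\alpha u^\alpha.\tag{9}$$
Let $\hat c_t$ be (2) applied to $g$, and let $R(g)=\operatorname{cov}(g,\bar z)-\sum_{t\ge1}\omega_t\mathbb E\hat c_t$.

**Lemma 1.** *For any weights, $R(g)=\sum_\alpha g(\alpha)x^\alpha Q_\alpha$.*

*Proof.* Put $S^{(0)}=S$. For a fixed split with $1\in A$, let
$$c_t=\mathbb E\big[g(S^{(t)})\{z(X_1)-\mu\}\big].$$
Symmetry gives $c_0=\operatorname{cov}(g,\bar z)$. The records in $B$ are independent of $S^{(t)}$, so symmetry also gives $\mathbb E\hat c_t=c_t$ for $t\ge1$. Hence $R(g)=\sum_t\beta_tc_t$.

If $\alpha^{(t)}$ is the count vector of $S^{(t)}$, independence of the draws gives
$$\mathbb E\big[\{z(X_1)-\mu\}s^{\alpha^{(t)}}\big]=\Big(\sum_ap_a\{z(a)-\mu\}s_a\Big)\Big(\sum_ap_as_a^2\Big)^t\Big(\sum_ap_as_a\Big)^{n-1-2t}.$$
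With $u_a=x_as_a$, the right side is $(v\cdot u)|u|^{2t}(x\cdot u)^{n-1-2t}$. Multiply by $\beta_t$, sum over $t$, and compare coefficients of $s^\alpha$. This proves the claim when $g$ is the indicator of $\alpha$, and linearity gives the general case. ∎

On homogeneous polynomials of equal degree, we use the Fischer inner product
$$\langle F,G\rangle=F(\partial)G=\sum_\alpha\alpha!\,F_\alpha G_\alpha$$
(Stein and Weiss, 1971, Chapter IV). It is invariant under orthogonal changes of variables. Writing $\Delta$ for the Laplacian, it satisfies
$$\langle|u|^2F,G\rangle=\langle F,\Delta G\rangle,\qquad \langle F,(x\cdot u)^n\rangle=n!\,F(x).\tag{10}$$
For $F$ homogeneous of degree $k$ in $d'$ variables, direct differentiation gives
$$\Delta(|u|^{2t}F)=2t(2t+d'-2+2k)|u|^{2t-2}F+|u|^{2t}\Delta F.\tag{11}$$

**Lemma 2.** *For the weights (4) or (5), with corresponding factor $\rho$, we have $\|Q\|^2/n!=\rho^2\sigma^2/n$. For the weights (4), $Q$ is the orthogonal projection of $(v\cdot u)(x\cdot u)^{n-1}$ onto the harmonic polynomials of degree $n$.*

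*Proof.* By orthogonal invariance, we may take $x\cdot u=u_1$ and $v\cdot u=\sigma u_2$.

*Order-$r$ weights.* With $u'=(u_2,\dots,u_d)$, the binomial theorem gives
$$Q=(-1)^r\sigma\,u_1^{n-1-2r}\,u_2|u'|^{2r}.$$
Equations (10) and (11), applied in $d-1$ variables, give
$$\big\|u_2|u'|^{2l}\big\|^2=2l(d-1+2l)\,\big\|u_2|u'|^{2l-2}\big\|^2.$$
Therefore $\|Q\|^2=\sigma^2(n-1-2r)!\prod_{l=1}^r2l(d-1+2l)$, which is the claim.

*Minimax weights.* Apply (11) with $F=u_2u_1^{n-1-2t}$ and collect terms:
$$\Delta Q=\sigma u_2\sum_{1\le t<n/2}\big\{2t(d+2n-2-2t)\beta_t+(n+1-2t)(n-2t)\beta_{t-1}\big\}|u|^{2t-2}u_1^{n-1-2t}.$$
Every brace vanishes by (4), so $Q$ is harmonic. The difference $Q-\sigma u_2u_1^{n-1}$ is a multiple of $|u|^2$, and by (10) it is orthogonal to all harmonic polynomials. This proves the projection claim and gives
$$\|Q\|^2=\langle Q,\sigma u_2u_1^{n-1}\rangle=\sigma^2(n-1)!\sum_t\beta_t.$$

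Evaluating the Gegenbauer polynomial at one (Szegő, 1975, Section 4.7) gives the identity
$$\sum_{0\le t\le k/2}(-1)^t\frac{(\lambda)_{k-t}\,2^{k-2t}}{t!\,(k-2t)!}=\frac{(2\lambda)_k}{k!},$$
where $(\lambda)_k$ is the rising factorial. For $k=n-1$ and $\lambda=d/2$, the ratio of term $t$ to term $0$ is $\beta_t$. Hence
$$\sum_t\beta_t=\frac{(d)_{n-1}}{2^{n-1}(d/2)_{n-1}}=\rho_{n,d}^2.\qquad∎$$

### A.2 Proof of Theorem 1

For stratum $h$, form $Q$ from $z_{ih}$ and $P_h$. On count vectors of positive probability, define
$$\Lambda_{ih}(\alpha)=\frac{\alpha!\,Q_\alpha}{n_h!\,x^\alpha}.$$
Then $\mathbb E\Lambda_{ih}=Q(x)=0$, because $v\cdot x=0$. By Lemma 2,
$$\mathbb E\Lambda_{ih}^2\le\|Q\|^2/n_h!=\rho_h^2\sigma_{ih}^2/n_h.$$

Since $\hat\theta_i^w$ and $\hat V_i$ are unbiased,
$$\mathbb E\{(\hat\theta_i^{\mathcal M}-\hat\theta_i^w)^2-\hat V_i\}=\mathrm{MSE}_i^{\mathcal M}-2\sum_h\operatorname{cov}(\hat\theta_i^{\mathcal M},\bar z_{ih}).$$
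Let $R_h(g_i)$ be $R$ computed in stratum $h$ with the other strata held fixed. Subtracting the two scores and using Lemma 1 gives
$$e_i=-2\sum_h\mathbb ER_h(g_i)=-2\sum_h\mathbb E(g_i\Lambda_{ih}).\tag{12}$$
Put $\Lambda_i=\sum_h\Lambda_{ih}$. Its summands are independent and centred, which proves the first assertion. The Cauchy–Schwarz inequality and $\operatorname{var}(g_i)\le2\operatorname{var}(\hat\theta_i^{\mathcal M_1})+2\operatorname{var}(\hat\theta_i^{\mathcal M_2})$ give (6).

For (7), write
$$\frac{d+j}{d+2j}=\Big(1+\frac j{d+j}\Big)^{-1}=1-\frac j{d+2j}=\frac12\Big(1+\frac d{d+2j}\Big),$$
and apply $1+y\le e^y$ to each of the three forms. For the last one, also use $\sum_{j=1}^n(d+2j)^{-1}\le\frac12\log(1+2n/d)$. ∎

### A.3 Proof of Theorem 2

(a) Fix the other strata. Let $X,X'$ be independent with law $P$, let $P_2$ be the law of $(X,X)$, and write $[a]$ for the point mass at $a$. The binomial theorem and the symmetry of $g$ show that $R(g)=\sum_t(-1)^t\binom rtc_t$ is the integral of $g$ against the signed measure
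$$\{(z-\mu)P\}\otimes(P\otimes P-P_2)^{\otimes r}\otimes P^{\otimes(n-1-2r)}.$$
Moreover,
$$(z-\mu)P=\tfrac12\mathbb E\big[\{z(X)-z(X')\}([X]-[X'])\big],\qquad P\otimes P-P_2=-\tfrac12\mathbb E\big[([X]-[X'])^{\otimes2}\big].$$
Thus $R(g)$ is a weighted average of mixed differences of order $2r+1$. Since $\mathbb E|z(X)-z(X')|\le\sqrt2\,\sigma$, we obtain $|R(g)|\le2^{-r-1/2}\sigma\delta_{2r+1}$. Now apply (12).

(b) Additive functions have zero mixed differences of order $2r+1$. By the proof of (a), we may subtract the additive part and assume $|g|\le\eta$. For $0\le t\le r$, with $A$ the whole stratum sample when $t=0$,
$$|c_t|=\big|\mathbb E\{g(S^{(t)})(\bar z_A-\mu)\}\big|\le\eta\sigma/\sqrt{n-2t}.$$
Summing with the binomial coefficients and applying (12) completes the proof. ∎

### A.4 Proof of Theorem 3

**(a)** Let $\hat c^*$ be the padded correction with minimax weights, and let $\hat c$ be a bilinear correction with factor $\rho$. We show that their difference is orthogonal, on average, to the remainder of $\hat c^*$.

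*Step 1: the form of the difference.* Let $1_\alpha$ be the indicator of a count vector and $1_a$ the indicator of a record. With $p_a=x_a^2$, the function
$$F_{\alpha a}(x)=\mathbb E_P\{\hat c^*(1_\alpha,1_a)-\hat c(1_\alpha,1_a)\}$$
is the restriction to the unit sphere of a homogeneous polynomial of degree $2n$.

Both corrections satisfy (8), so $|F_{\alpha a}(x)|\le K|x^\alpha x_a|$ on the sphere for some constant $K$. By homogeneity, $|F_{\alpha a}(x)|\le K|x^\alpha x_a|\,|x|^{n-1}$ on $\mathbb R^d$. Letting one coordinate at a time tend to zero shows that
$$F_{\alpha a}(x)=x^\alpha x_a\,G_{\alpha a}(x)$$
for a homogeneous polynomial $G_{\alpha a}$ of degree $n-1$.

For constant $z$, (8) forces both corrections to have mean zero. Hence $\sum_aF_{\alpha a}=0$, and the vector field $G_\alpha=(G_{\alpha a})_a$ satisfies
$$x\cdot G_\alpha(x)=0\quad\text{for all }x.\tag{13}$$

*Step 2: a pointwise inequality.* Take a unit vector $x$ with no zero coordinate and a unit vector $v\perp x$. Set $z(a)=v_a/x_a$, so that $\mu=0$ and $\sigma=1$. By Lemma 1 and bilinearity,
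$$\operatorname{cov}(g,\bar z)-\mathbb E\hat c=\sum_\alpha g(\alpha)x^\alpha\{Q_\alpha+v\cdot G_\alpha(x)\}.$$
Choose $g(\alpha)=\alpha!\{Q_\alpha+v\cdot G_\alpha(x)\}/(n!\,x^\alpha)$. The right side and $\mathbb Eg^2$ then both equal
$$J(x,v)=\sum_\alpha\frac{\alpha!}{n!}\{Q_\alpha+v\cdot G_\alpha(x)\}^2.$$
Thus (8) gives $J(x,v)\le\rho^2/n$.

*Step 3: averaging.* Let $x$ be uniform on the sphere, and let $v$ be uniform among unit vectors orthogonal to $x$. Let $Y_\alpha$ be the harmonic projection of $u^\alpha$. By Lemma 2 and the derivative in direction $v$ of the second identity in (10),
$$\alpha!\,Q_\alpha=\langle u^\alpha,Q\rangle=\langle Y_\alpha,(v\cdot u)(x\cdot u)^{n-1}\rangle=(n-1)!\;v\cdot\nabla Y_\alpha(x).$$
By (13), the average over $v$ of $(v\cdot\nabla Y_\alpha)(v\cdot G_\alpha)$ is $\nabla Y_\alpha\cdot G_\alpha/(d-1)$. This polynomial is homogeneous, so its spherical mean vanishes if its standard Gaussian mean does.

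For a standard Gaussian vector $Z$, integration by parts gives
$$\mathbb E\{\nabla Y_\alpha(Z)\cdot G_\alpha(Z)\}=\mathbb E\big[Y_\alpha(Z)\{Z\cdot G_\alpha(Z)-\operatorname{div}G_\alpha(Z)\}\big]=0.$$
The first term vanishes by (13). The second vanishes because $\operatorname{div}G_\alpha$ has degree $n-2$, and a homogeneous harmonic polynomial of degree $n$ is orthogonal on every centred sphere to polynomials of lower degree.

The cross terms in $J$ therefore average to zero. By Lemma 2, the average of $J$ is at least $\|Q\|^2/n!=\rho_{n,d}^2/n$. Hence $\rho\ge\rho_{n,d}$.

**(b)** Restrict $P$ to two records with different values of $z$. After an affine change, these values are $0$ and $1$, with probabilities $1-p$ and $p$. Let $k=\lfloor n/2\rfloor$, and let $g$ indicate that the second record occurs exactly $k$ times. Then
$$\operatorname{cov}(g,\bar z)=\binom nkp^k(1-p)^{n-k}(k/n-p).$$
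The mean of any statistic is a polynomial in $p$ of degree at most $n$. So $F(p)=\operatorname{cov}(g,\bar z)-\mathbb E\hat c$ has degree $n+1$ and leading coefficient $\pm\binom nk$. By (8),
$$|F(p)|^2\le\frac{\rho^2}n\binom nkp^{k+1}(1-p)^{n-k+1}.$$

For the arcsine distribution $\nu$ on $[0,1]$, we have $\int\log|p-\zeta|\,d\nu(p)\ge-\log4$ for every complex $\zeta$, with equality for $\zeta\in[0,1]$. Factor $F$, take logarithms, and integrate against $\nu$ to obtain
$$\binom nk^24^{-2(n+1)}\le\frac{\rho^2}n\binom nk4^{-(n+2)}.$$
Thus $\rho^2\ge n\binom nk4^{-n}\ge2^{-n}$, since $n\binom n{\lfloor n/2\rfloor}\ge2^n$ for $n\ge2$.

**(c)** The construction uses the secret-sharing scheme of Shamir (1979). Put $\eta=nd^{-1/4}$ and assume $\eta<1/2$, since otherwise there is nothing to prove. Let $L$ be the largest power of two with $L^2<d$. Then $2L\ge\sqrt d>4n^2$.

Identify $L^2$ of the records with pairs of elements of the field $\mathbb F_L$. Call one further record $*$, and let $z$ be its indicator. Choose $\phi$ uniformly among polynomials over $\mathbb F_L$ of degree at most $n-1$ whose coefficient of degree $n-1$ is $0$ or $1$. Set $s(\phi)=1$ or $-1$ accordingly. Under $P_{\phi,p}$, a record is $*$ with probability $p$, and otherwise it is $(a,\phi(a))$ with $a$ uniform.

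Let $\mathcal E$ be the event that all $n$ records are pairs with distinct first coordinates. Its probability $\lambda$ does not depend on $\phi$, and $1-\lambda\le np+\eta^2$. On $\mathcal E$, interpolation recovers $\phi$. There is therefore a single symmetric statistic $g$, with $|g|\le1$, that equals $s(\phi)1_{\mathcal E}$ almost surely under every $P_{\phi,p}$. It satisfies
$$s(\phi)\operatorname{cov}(g,\bar z)=-p\lambda,\qquad \operatorname{var}(g)=\lambda(1-\lambda).$$

Off $\mathcal E$, the sample reveals $\phi$ at no more than $n-1$ points. These values are independent and uniform given $s(\phi)$, so the sample is then independent of $s(\phi)$. Given $\mathcal E$, the joint law of $\phi$ and the sample does not depend on $p$. Averaging over $\phi$ therefore gives $\mathbb E\{s(\phi)\hat c\}=K\lambda$, with $K$ free of $p$.

At $p=0$, (8) forces $\mathbb E\hat c=0$ for every $\phi$, so $K=0$. For $p>0$, averaging (8) over $\phi$ now gives $p\lambda\le\rho\{\lambda(1-\lambda)p/n\}^{1/2}$. With $p=\eta/n$,
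$$\rho^2\ge\frac{np\,\lambda}{1-\lambda}\ge\frac{1-\eta-\eta^2}{1+\eta}\ge1-2\eta.\qquad∎$$

### A.5 Proof of Theorem 4

Since $\operatorname{var}(g_i)\le1$ and $\sigma_{ih}\le b_{ih}/2$, Theorem 1 bounds $|\sum_iq_ie_i|$ by the first term of $\tau$.

The score difference for area $i$ is
$$\{(\hat\theta_i^{\mathcal M_1})^2-(\hat\theta_i^{\mathcal M_2})^2\}-2g_i\hat\theta_i^w+2\sum_{k,t}\omega_{kt}(\hat c_{ikt}^{\mathcal M_1}-\hat c_{ikt}^{\mathcal M_2}).$$
Replace the records of stratum $h$. The first term changes by at most $2\gamma_{ih}$, and the second by at most $2b\gamma_{ih}+2b_{ih}$. In the last sum, the terms with $k\ne h$ change by at most $2Wb\gamma_{ih}$ in total, and those with $k=h$ by at most $4Wb_{ih}$. Thus $D$ changes by at most $6W\Gamma_h$.

The strata are independent, so the bounded differences inequality (McDiarmid, 1989) gives, for either sign,
$$\Pr\{\pm(D-\mathbb ED)\ge y\}\le\exp\Big(-\frac{y^2}{18W^2\sum_h\Gamma_h^2}\Big).$$
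The right side equals $\varepsilon$ when $y$ is the second term of $\tau$. Selecting the worse model requires a deviation of at least this size in one fixed direction. So does failing to select the better model when the MSEs differ by more than $2\tau$. ∎

### A.6 Proof of Theorem 5

We first show how to transfer a bias bound between designs.

**Lemma 3.** *Let $\xi_1,\dots,\xi_N$ be fixed unknown values with known draw probabilities $\psi_c>0$. Let $\mathbb E_0$ refer to $n$ independent draws. Let $\mathbb E_1$ refer to these draws conditioned on being distinct, an event of probability $\kappa>0$. Put $\mu=\sum_c\psi_cz(\xi_c)$ for a known function $z$. For any statistics $g$ and $T_0$ of $n$ draws, there is a statistic $T_1$ such that, for all $\xi$,*
$$\mathbb E_1T_1-\mu\,\mathbb E_1g=\kappa^{-1}(\mathbb E_0T_0-\mu\,\mathbb E_0g).$$

*Proof.* Let $I$ indicate that some label is repeated, and put $F=\mathbb E_0T_0-\mu\,\mathbb E_0(gI)$. A sample with $I=1$ has at most $n-1$ distinct labels. Expanding the expectations and $\mu$ therefore writes $F=\sum_{|s|\le n}F_s$, where $F_s$ is a known function of $(\xi_c)_{c\in s}$.

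Each such set $s$ has a known positive inclusion probability $\pi_s$ under $\mathbb E_1$. Let $T_1$ be the sum of $F_s/(\kappa\pi_s)$ over all subsets $s$ of the sample. Then $\mathbb E_1T_1=F/\kappa$. Since $\kappa\,\mathbb E_1g=\mathbb E_0g-\mathbb E_0(gI)$, the claim follows. ∎

*Proof of Theorem 5.* The target equals $\mathbb E\{(\hat\theta_i^{\mathcal M_1})^2-(\hat\theta_i^{\mathcal M_2})^2\}-2\theta_i\mathbb Eg_i$. It suffices to estimate $\theta_i\mathbb Eg_i$ with half the stated bias.

Imagine drawing the second-stage sample in every cluster in advance, independently of the first stage. Let $\xi_c$ be the resulting records, let $\mu_h^*=\sum_{c\in h}\psi_cz_{ih}(\xi_c)$, and let $\vartheta_c$ be the true prevalence in cluster $c$. Then
$$\theta_i\,\mathbb Eg_i=\sum_h\mathbb E(\mu_h^*g_i)+\sum_{c\text{ in area }i}\frac{N_c}{N_i}\,\mathbb E\big[1(c\text{ sampled})\,g_i(\vartheta_c-\bar y_c)\big].\tag{14}$$
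Unsampled clusters contribute nothing to the second sum, because $\bar y_c$ has mean $\vartheta_c$ and is independent of $g_i1(c\text{ not sampled})$.

For term $h$ of the first sum, condition on all the $\xi_c$ and on the samples of the other strata. Apply Lemma 3 with $T_0=g_i\bar z_{ih}-\sum_t\omega_t\hat c_t$, using the minimax weights. By Theorem 1 for one stratum,
$$|\mathbb E_0T_0-\mu_h^*\mathbb E_0g_i|\le\frac{\rho_{n_h,d_h}\,b_{ih}}{2\sqrt{n_h}}.$$
The resulting statistic $T_h$ has bias at most $\kappa_h^{-1}$ times this quantity.

For term $c$ of the second sum, condition on a first-stage sample containing $c$ and on all other subsamples. Then $g_i$ is a function $g(k)$ of the count in cluster $c$, with $|g|\le1$. Write $m=m_c$. Under $m$ independent uniform draws from the cluster, $\vartheta_c\mathbb E_0g$ is a polynomial in $\vartheta_c$ of degree at most $m+1$. Its coefficient of degree $m+1$ is $\sum_k(-1)^{m-k}\binom mkg(k)$, which is at most $2^m$ in absolute value.

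The monic Chebyshev polynomial of degree $m+1$ on $[0,1]$ has supremum norm $2^{-2m-1}$. Subtracting the matching multiple of it leaves a polynomial of degree at most $m$ within $2^{-m-1}$ of $\vartheta_c\mathbb E_0g$. Expanding that polynomial in the Bernstein basis writes it as $\mathbb E_0T_0$ for a statistic $T_0$. Lemma 3 then gives a statistic $T_c$ whose conditional bias for $\vartheta_c\mathbb E_1g$ is at most $2^{-m-1}/\kappa_c'$.

By (14), the statistic
$$\sum_hT_h+\sum_{c\text{ sampled in area }i}\frac{N_c}{N_i}(T_c-g_i\bar y_c)$$
estimates $\theta_i\mathbb Eg_i$ with bias at most
$$\sum_h\frac{b_{ih}\,\rho_{n_h,d_h}}{2\kappa_h\sqrt{n_h}}+\sum_{c\text{ in area }i}\frac{N_c}{N_i}\,\frac{\pi_c}{2^{m_c+1}\kappa_c'}.$$
The ratios $N_c/N_i$ sum to one, which completes the proof. ∎
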